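# A Sharp Majority Rule for Additive Instruments Confounded by Hidden Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority-based instrumental variable methods tolerate a minority of invalid candidates. They give no protection when the candidates share a hidden cause that also affects the response, as ancestry can in Mendelian randomization, because then every candidate may be invalid. We determine what a discrete cause of this kind costs. Suppose that $k$ candidates are independent within each of at most $r$ unobserved classes, that all but $s$ are valid within classes, and that the valid ones are relevant and act additively on the mean treatment. Then a linear causal effect shared by the classes is identified at every parameter value if and only if
$$k>2(s+r-1).$$
Each additional class thus costs exactly as much as one invalid instrument. The classes need not be identifiable, and no proxy, completeness or genericity assumption is used. The same count identifies a nonparametric dose–response curve from continuous instruments with a linear location first stage, under regularity conditions and barring one explicit alignment between the classes and the first stage. For the linear effect, with bounded data and instrument strength bounded below, we give a finite-sample confidence set and show that the minimax rate is $n^{-1/(4r-2)}$ for fixed $k\ge 2s+3r-1$.

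## 1 Introduction

An instrumental variable (IV) reveals the effect of a treatment on a response despite unobserved confounding between the two. To do so it must move the treatment (*relevance*), have no other route to the response (*exclusion*), and be free of hidden causes that also move the response (*unconfoundedness*). An analyst with many candidates need not defend each one. If more than half are valid, the valid ones outvote the rest [Han, 2008, Kang et al., 2016]. Hartford et al. [2020] brought this idea to nonlinear models with ModeIV, which takes the mode of single-instrument estimates.

Voting suits failures that affect one candidate at a time, as exclusion failures often do. Failures of unconfoundedness need not be of this kind. If a study contains two subpopulations that differ in both allele frequencies and diet, then every genetic marker can be confounded at once. The markers can even agree unanimously on a wrong answer.

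Hartford et al. assume independent candidates and list a shared cause among the limitations of their method. Their appendix suggests controlling for the other candidates, but notes that this fails if the shared cause reaches the response by a path outside the candidate set. It proposes estimating the cause as future work. The obstacle is that a latent variable model is identified only under rank or separation conditions, and these fail when subpopulations resemble each other on many markers.

This paper shows that the causal effect can be identified without identifying the hidden cause. Throughout, the candidates are independent within each of at most $r$ hidden classes, and at most $s$ of them are invalid within classes. The class may affect every candidate, the treatment and the response. We prove three results.

1. With an additive, relevant first stage, a linear effect is identified throughout the model exactly when $k>2(s+r-1)$ (Theorem 1). At $r=1$ this is the classical majority rule.
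2. For bounded data and instrument strength bounded below, a moment-matching procedure, ClassIV, gives valid confidence sets that shrink polynomially whenever this rule holds. For fixed $k\ge2s+3r-1$ it attains the minimax rate $n^{-1/(4r-2)}$. In that range it also adapts to the rate $n^{-1/2}$ when the valid candidates separate all $r$ classes (Theorem 2).
3. With a linear location first stage and continuous candidates, the same rule identifies a nonparametric curve, subject to regularity conditions and a non-alignment condition. For bounded candidates such as genotypes, $k\ge2s+(d+1)r-1$ identifies polynomial curves of degree $d$ (Theorem 3).

## 2 Background on Instrumental Variables with a Hidden Class

We observe a real treatment $T$, a real response $Y$ and candidates $Z=(Z_1,\dots,Z_k)$. The subvector indexed by $J$ is $Z_J$. The analyst specifies integers $r\ge1$ and $s\ge0$. We take $T$, $Y$ and $f(T)$ to be integrable.

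**Assumption 1 (hidden class).** There is an unobserved $U$ with at most $r$ values such that $Z_1,\dots,Z_k$ are independent given $U$.

**Assumption 2 (validity within classes).** There is an unknown set $\mathcal V$ of at least $k-s$ candidates, with complement $\mathcal I$, such that
$$Y=f(T)+g(Z_{\mathcal I},U)+e,\qquad E[e\mid Z,U]=0 .$$

We call the members of $\mathcal V$ *valid*, although each may be confounded by $U$. The function $g$ is arbitrary, and $e$ may depend on $T$, so there can be further confounding between treatment and response. Since $E[Y\mid \mathrm{do}(t)]=f(t)+E[Y-f(T)]$, it suffices to find $f$ up to a constant.

An *explanation* of the observed distribution is any model $(f',U',\mathcal V')$ that satisfies Assumptions 1 and 2 and gives the same law of $(Z,T,Y)$. For linear effects we use the following first-stage condition.

**Assumption 3 (additive, relevant first stage).** For some functions $\mu_j$,
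$$E[T\mid Z_{\mathcal V},U]=\mu_0(U)+\sum_{j\in\mathcal V}\mu_j(Z_j,U).$$
For each $j\in\mathcal V$ there is a bounded $\varphi_j$ with $E\,\mathrm{Cov}(\varphi_j(Z_j),T\mid U)\neq0$.

The effect of a candidate may be nonlinear, and it may change size and sign across classes. The relevance condition is the one an analyst would need if $U$ were observed and included as a fixed effect. We suppress observed covariates $x$. The identification results can be applied at each value of $x$, which allows effects such as $\beta(x)t$.

## 3 Related work

**Invalid instruments.** The majority rule is due to Han [2008] and Kang et al. [2016]. Hartwig et al. [2017] and Guo et al. [2018] weaken it to a plurality condition, and Hartford et al. [2020] treat nonlinear effects. These methods need a group of fully valid candidates, and Assumptions 1–3 do not supply even one. Other work exploits interactions or nonlinearity in the first stage [Sun et al., 2021, Guo et al., 2022, Zhang et al., 2025]. It restricts how the structural residual depends on $Z$, whereas here $E[Y-f(T)\mid Z]$ is generally a nonadditive function of all the candidates. Kang et al. [2024] survey the area.

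**Adjusting for a shared cause.** Genetic studies usually control for principal components [Price et al., 2006], which can leave residual confounding [Zaidi and Mathieson, 2020]. Wang and Blei [2019] propose controlling for a fitted latent variable. D'Amour [2019] shows that this does not give nonparametric identification in general, and our Example 2 is in the same spirit. Miao et al. [2023] identify effects of multiple treatments when the latent model is identified up to equivalence and suitable completeness and exclusion conditions hold. Tien [2022] is closest in aim. He allows instruments to be confounded, and uses separate proxies and completeness to remove the confounding. Theorem 1 uses no proxies and does not require the latent model to be identified.

**Mixtures of product distributions.** Such mixtures are identified under rank conditions [Kruskal, 1977], generically [Allman et al., 2009], or when $2r-1$ variables each separate all classes [Tahmasebi et al., 2018]. Gordon et al. [2021] synthesize copies of one variable from the others under a separation assumption.

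Two of our tools come from this literature. Lemma 1 is a dimension-growth argument of the kind used by Gordon and Schulman [2022], and Lemma 2 also follows from the splitting theorem of Lovitz and Petrov [2023]. We include short proofs of both. Our additions are to run the argument in an algebra whose nilpotent part carries the first stage, and to make it quantitative without separation (Lemma 4). The exponent $1/(4r-2)$ is known from the estimation of univariate mixing distributions [Heinrich and Kahn, 2018, Wu and Yang, 2020], and our use of interpolation follows Wu and Yang.

## 4 ClassIV

Let $f(t)=\beta t$. For estimation we consider the set $\mathcal P_\kappa$ of models that satisfy Assumptions 1–3 with $Z_j,T,Y\in[-1,1]$ and
$$|E\,\mathrm{Cov}(Z_j,T\mid U)|\ge\kappa\qquad(j\in\mathcal V).$$
Write $\pi_u=P(U=u)$, $\theta_{uj}=E[Z_j\mid U=u]$ and $h_u=E[Y-\beta T\mid U=u]$. For a set $A$, let $Z^A=\prod_{j\in A}Z_j$ and $\theta_u^A=\prod_{j\in A}\theta_{uj}$. Assumptions 1 and 2 give
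$$E[Z^A]=\sum_u\pi_u\theta_u^A,\qquad E[Z^A(Y-\beta T)]=\sum_u\pi_uh_u\theta_u^A\qquad(A\subseteq\mathcal V).\tag{1}$$
They also give $E\,\mathrm{Cov}(Z_j,Y-\beta T\mid U)=0$ for valid $j$. Hence $|\beta|\le1/\kappa$ and $|h_u|\le M:=1+1/\kappa$.

Given $n$ independent observations and a level $\alpha$, ClassIV has three steps.

1. Compute the sample means $\hat E$ of $Z^A$, $Z^AT$ and $Z^AY$ for all sets with $|A|\le3r-1$. If there are $N$ such sets, put $\varepsilon_n=\sqrt{2\log(6N/\alpha)/n}$.
2. Accept $\beta'\in[-1/\kappa,1/\kappa]$ if there exist a set $\mathcal V'$ of $k-s$ candidates, a probability vector $\pi'\in\mathbb R^r$, and numbers $|\theta'_{uj}|\le1$, $|h'_u|\le M$ such that, for all these sets $A$ contained in $\mathcal V'$,
$$\Big|\hat E[Z^A]-\sum_u\pi'_u\theta_u'^A\Big|\le\varepsilon_n,\qquad \Big|\hat E[Z^A(Y-\beta'T)]-\sum_u\pi'_uh'_u\theta_u'^A\Big|\le M\varepsilon_n .$$
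3. Return the set $\mathcal C$ of accepted values. As a point estimate, return $\hat\beta=\min\mathcal C$, or $0$ if $\mathcal C$ is empty.

The fitted classes may differ from the true ones. To see why $\beta$ is still recovered, imagine that we had many conditionally independent copies of one valid candidate, each with the same effect on $T$. Products of copies would be unbiased for powers of the class mean $\theta_{uj}$, so we could realize any polynomial in that mean. Take a polynomial with value zero and slope one at every class mean. The resulting variable has mean zero in each class, and it has the same within-class covariance with $T$ as $Z_j$. It therefore acts like the infeasible instrument $Z_j-E[Z_j\mid U]$.

The candidates are not copies of each other. However, their products live in a space of bounded dimension, and this forces products of distinct candidates to imitate copies of at least one of them.

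**Theorem 1 (majority rule).** *Suppose Assumptions 1–3 hold with $f(t)=\beta t$. If $k>2(s+r-1)$, then every explanation with $f'(t)=\beta't$ has $\beta'=\beta$. If $k\le2(s+r-1)$, there are two models with binary candidates that satisfy Assumptions 1–3, have the same observed law, and have $\beta=0$ and $\beta=1$.*

Theorem 1 does not need bounded data. The next result gives the cost in sample size.

**Theorem 2 (inference and minimax rate).** *Let $k>2(s+r-1)$. For every model in $\mathcal P_\kappa$, with probability at least $1-\alpha$ we have $\beta\in\mathcal C$, and $R=\max_{\beta'\in\mathcal C}|\beta'-\beta|$ satisfies the following bounds.*

*(a) $R\le C\varepsilon_n^{\tau}$, where $C$ and $\tau>0$ depend only on $r$ and $\kappa$. If $k\ge2s+3r-1$, one can take $\tau=1/(2r-1)$.*

*(b) If $k\ge2s+3r-1$, then $R\le C'\varepsilon_n^{1/2}$, where $C'$ may depend on the model. If in addition there are exactly $r$ classes and each valid candidate has $r$ distinct class means, then $R\le C'\varepsilon_n$.*

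*Conversely, if $\kappa\le1/(6k)$, there is $c=c(k,r)>0$ such that every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal P_\kappa}P\big(|\tilde\beta-\beta|\ge c\,n^{-1/(4r-2)}\big)\ge1/3 .$$

We now turn to nonlinear effects. Let $\mathcal F$ be the space of continuous functions of polynomial growth whose distributional Fourier transform is locally integrable away from the origin. It contains polynomials, continuous splines with finitely many knots, and every continuous function of polynomial growth with a square-integrable weak derivative of some order. It excludes undamped sinusoids.

**Theorem 3 (dose–response curves).** *Suppose Assumptions 1 and 2 hold and*
$$T=\sum_{j\in\mathcal V}\gamma_jZ_j+W,\qquad \gamma_j\ne0,\qquad W\perp Z_{\mathcal V}\mid U .$$

*(a) Let $k>2(s+r-1)$ and $f\in\mathcal F$. Suppose that*

1. *(regularity) each valid candidate has a positive continuous density on $\mathbb R$ in each class, and $T$ and the valid candidates have finite moment generating functions near zero;*
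2. *(non-alignment) for no two classes and valid $i\neq j$ is the likelihood ratio of $(Z_i,Z_j)$ between the classes proportional to $\exp\{\xi(\gamma_iz_i+\gamma_jz_j)\}$ with $\xi\ne0$.*

*Then $f-f'$ is constant for every explanation with $f'\in\mathcal F$.*

*(b) Let $d\ge1$ and $k\ge2s+(d+1)r-1$, and let $f$ be a polynomial of degree at most $d$. Suppose that $E|T|^d<\infty$ and that each valid candidate is bounded and is nonconstant in some class. Then $f-f'$ is constant for every explanation in which $f'$ is a polynomial of degree at most $d$.*

Non-alignment allows $\xi=0$, so classes may coincide on any number of candidates. The proofs are in the appendix.

## 5 Examples

In each example $U$ is a fair coin on $\{0,1\}$, so $r=2$, and no candidate has a direct effect, so $s=0$.

**Example 1: a unanimous wrong answer.** Given $U$, let the $Z_j$ be independent Bernoulli$(\theta_U)$ with $0<\theta_0<\theta_1<1$. Let $T=\sum_jZ_j$ and $Y=U$, so that $\beta=0$. Every candidate gives the same positive Wald ratio, so the median and the mode are both wrong. Controlling for the other candidates does not remove the bias, since $P(U=1\mid Z)$ is strictly increasing in each coordinate. The leading principal component is proportional to the centered treatment, so controlling for it removes the whole first stage. Nevertheless, Theorem 1 shows that three candidates identify $\beta$.

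**Example 2: the first stage must be restricted.** Keep the same candidates, but let $T=P(U=1\mid Z)$. Each candidate is still relevant within each class. Let $Y\in\{-1,1\}$ have conditional mean either $0$ or $T-U$ given $(Z,U)$. These models have $\beta=0$ and $\beta=1$. In both, $Y$ is a fair sign independent of $(Z,T)$. So if additivity is simply dropped, no value of $k$ suffices.

**Example 3: alignment can hide a curve.** Given $U$, let the $Z_j$ be independent $N(U,1)$, and let $T=\sum_jZ_j$. Then $P(U=1\mid Z)=\ell(T)$ for a logistic function $\ell\in\mathcal F$. A sign $Y$ with conditional mean $0$ or $\ell(T)-U$ gives the same observed law, with $f=0$ or $f=\ell$. So non-alignment cannot be dropped from Theorem 3(a), whatever the value of $k$. By Theorem 1, a linear effect remains identified in this design once $k\ge3$.

## 6 Discussion and Limitations

The majority rule is usually read as requiring that most candidates be unconfounded. With an additive first stage, Theorem 1 shows that none of them need be. A discrete confounder is charged by its number of states, however many candidates it touches and however strongly.

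Several restrictions matter. The analyst needs an upper bound on the number of classes, and the converse in Theorem 1 shows that some bound is necessary. Continuous admixture is therefore not covered. Candidates must be independent within classes, so correlated markers have to be grouped into a single candidate. The structural function is shared by all classes. ClassIV involves a nonconvex search over subsets, and we make no claim about its computational cost or empirical performance.

Two questions of sharpness remain open. For $2s+2r-1\le k<2s+3r-1$, our upper bound is polynomial but is not shown to match the lower bound. The counts in Theorem 3 are proved to be sufficient only.

## Broader Impact

These results offer a sensitivity analysis for IV studies in structured populations: report the confidence set for several values of $s$ and $r$. The slow worst-case rate is also a warning, since narrow intervals obtained by treating fitted classes as known can be misleading. The classes are a modeling device and need not be identifiable. They should not be interpreted as social or biological groups.

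## A Appendix

### A.1 Two lemmas on products

All algebras are real and commutative and have a unit $1$. For subspaces $X$ and $L$, we write $XL$ for the span of their products. Multiplication in $\mathbb R^N$ is coordinatewise. The subalgebra of $\mathbb R^N$ generated by a subspace $L\ni1$ contains the indicator of each maximal set of coordinates on which all elements of $L$ are constant.

**Lemma 1.** *Let $L_1,\dots,L_m$ be subspaces of an algebra, each containing $1$. Put $X_0=\mathbb R1$ and $X_j=X_{j-1}L_j$. If $\dim X_m\le m$, then for some $j$ the algebra $H$ generated by $L_j$ satisfies $H\subseteq X_{j-1}$ and $HX_m\subseteq X_m$.*

*Proof.* The spaces $X_j$ increase and $\dim X_0=1$, so $X_j=X_{j-1}$ for some $j$. Multiplication by $L_j$, and hence by $H$, then preserves $X_{j-1}$. The claims follow because $1\in X_{j-1}$ and $X_m=X_{j-1}L_j\cdots L_m$. ∎

The next lemma says that two latent class models for the same distribution agree after a few coordinates are deleted. The more coordinates that must be deleted, the fewer distinct classes remain.

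**Lemma 2.** *Suppose that two mixtures of product probability measures on $m$ coordinates are equal, and that each has at most $r$ components, with positive weights. Their components can be partitioned into $B\le r$ blocks, each containing components of both mixtures, with the following property. There is a set $J$ of at least $m-2(r-B)$ coordinates on which the components in each block have the same marginals.*

*Proof.* The difference of the mixtures is a vanishing signed sum of at most $2r$ product measures. Partition it into minimal nonempty vanishing subsums, which are the blocks. Each block has total mass zero, so it contains components of both mixtures.

Fix a block $\sum_{a=1}^{N}w_a\bigotimes_jQ_{aj}=0$. Let $L_j\subseteq\mathbb R^N$ consist of the vectors $(\int\varphi\,dQ_{aj})_a$ for bounded measurable $\varphi$. Call $j$ *varying* if $L_j\ne\mathbb R1$. The product $X$ of all the $L_j$ equals the product of the varying ones. It is annihilated by $w$, so $\dim X\le N-1$.

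Suppose that at least $N-1$ coordinates vary. Lemma 1, applied to these coordinates, gives a nonempty proper subset $S$ of the block with $1_SX\subseteq X$. The subsum over $S$ then integrates every product of bounded functions to zero, so it vanishes. This contradicts minimality.

Thus at most $N-2$ coordinates vary in this block. Summing over blocks, at most $2r-2B$ coordinates vary in some block. Let $J$ consist of the others. ∎

### A.2 Proof of Theorem 1

**An algebraic form of the moment equations.** Scale the functions $\varphi_j$ of Assumption 3 into $[-1,1]$. In the moments below, $Z_j$ stands for $\varphi_j(Z_j)$. Put $t_u=E[T\mid U=u]$ and $c_{uj}=\mathrm{Cov}(Z_j,T\mid U=u)$. Additivity and conditional independence give, for $A\subseteq\mathcal V$,
$$E[Z^AT\mid U=u]=t_u\theta_u^A+\sum_{j\in A}c_{uj}\theta_u^{A\setminus\{j\}}.\tag{2}$$
Let $\mathbb D=\mathbb R[\iota]/(\iota^2)$. The sum in (2) is the coefficient of $\iota$ in $\prod_{j\in A}(\theta_{uj}+\iota c_{uj})$.

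Take rival parameters $(\beta',\mathcal V',\pi',\theta',h')$. Pad both models to $r$ classes using zero weights and zero parameters. Put $\Delta=\beta-\beta'$ and $v_u=h_u+\Delta t_u$. In the algebra $\mathcal A=\mathbb D^r\times\mathbb R^r$, define
$$a_j=\big((\theta_{uj}+\iota c_{uj})_u,\ (\theta'_{uj})_u\big),\qquad a^A=\prod_{j\in A}a_j ,$$
and the linear functionals
$$\lambda_0(x+\iota y,x')=\sum_u\pi_ux_u-\sum_u\pi'_ux'_u,$$
$$\lambda_1(x+\iota y,x')=\sum_u\pi_u(v_ux_u+\Delta y_u)-\sum_u\pi'_uh'_ux'_u .$$
By (1) and (2), for $A\subseteq\mathcal V\cap\mathcal V'$,
$$\lambda_0(a^A)=E[Z^A]-\sum_u\pi'_u\theta_u'^A,\qquad\lambda_1(a^A)=E[Z^A(Y-\beta'T)]-\sum_u\pi'_uh'_u\theta_u'^A.\tag{3}$$
Both vanish if the rival is an explanation. Since $|\mathcal V\cap\mathcal V'|\ge k-2s\ge2r-1$, the first half of the theorem follows from the next lemma.

**Lemma 3.** *Let $\pi,\pi'\in\mathbb R^r$ be probability vectors, let $\theta_{uj},\theta'_{uj}\in[-1,1]$, and let $c_{uj},v_u,h'_u,\Delta$ be real, where $j$ ranges over a set $J_0$ of at least $2r-1$ indices. Suppose that $\sum_u\pi_uc_{uj}\neq0$ for all $j\in J_0$, and that $\lambda_0(a^A)=\lambda_1(a^A)=0$ for all $A\subseteq J_0$. Then $\Delta=0$.*

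*Proof.* Discard classes of weight zero. Associate with each $\theta\in[-1,1]$ the law on $\{-1,1\}$ with mean $\theta$. The equations for $\lambda_0$ say that the two resulting mixtures on $\{-1,1\}^{J_0}$ are equal. Lemma 2 gives $B$ blocks and a set $J$ with
$$|J|\ge2r-1-2(r-B)=2B-1,$$
such that for $j\in J$ all the means $\theta_{uj},\theta'_{uj}$ in block $b$ equal a common value $\bar\theta_{bj}$.

Let $\bar\pi_b>0$ be the total $\pi$-weight of block $b$, and let $\bar c_{bj}$ be the $\pi$-weighted average of $c_{uj}$ over it. Put $\bar a_j=(\bar\theta_{bj}+\iota\bar c_{bj})_b\in\mathbb D^B$. Collecting terms by block, the equations for $\lambda_1$ become $\lambda(\bar a^A)=0$ for $A\subseteq J$, where
$$\lambda(x+\iota y)=\sum_b\bar\pi_b(\bar v_bx_b+\Delta y_b)$$
for some constants $\bar v_b$.

Suppose $\Delta\neq0$. Then $\lambda\ne0$, so the products $\bar a^A$ span a space of dimension at most $2B-1\le|J|$. Apply Lemma 1 to the subspaces $\mathrm{span}(1,\bar a_j)$. For some $j\in J$, every polynomial in $\bar a_j$ lies in this span and is annihilated by $\lambda$. Choose a polynomial $P$ with $P=0$ and $P'=1$ at every $\bar\theta_{bj}$. Then $P(\bar a_j)=(\iota\bar c_{bj})_b$, and
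$$0=\lambda(P(\bar a_j))=\Delta\sum_u\pi_uc_{uj}\neq0,$$
a contradiction. ∎

**Necessity.** If $k\le2(s+r-1)$, split the candidates into sets $G,I_0,I_1$ with $m=|G|\le2r-2$ and $|I_0|,|I_1|\le s$. Let $(\theta_u,\pi_u)_{u\le r}$ be the nodes and weights of Gauss–Legendre quadrature on $[0,1]$. The nodes are interior, the weights are positive and sum to one, and the rule is exact for polynomials of degree at most $2r-1$.

Draw $U$ from $\pi$. Given $U$, let the candidates be independent, with law Bernoulli$(\theta_U)$ on $G$ and Bernoulli$(1/2)$ elsewhere. Let $S,S_0,S_1$ be their sums over $G,I_0,I_1$, and set $T=S+S_0+S_1$. Assumption 3 holds for any choice of $\mathcal V$.

The posterior mean of $\theta_U$ is a ratio of prior expectations of polynomials of degree at most $m+1\le2r-1$. It therefore equals the posterior mean under a uniform prior, which is Laplace's rule of succession:
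$$E[\theta_U\mid Z]=\frac{S+1}{m+2}.$$
Let $Y$ take the two values $\pm(2k+3)$, with conditional mean given $(Z,U)$ equal to
$$S_0\qquad\text{or}\qquad T-S_1+1-(m+2)\theta_U .$$
The first model has $\beta=0$ and $\mathcal I=I_0$. The second has $\beta=1$ and $\mathcal I=I_1$. Both have $E[Y\mid Z]=S_0$. Since $Y$ is binary and $T$ is a function of $Z$, their observed laws agree. ∎

### A.3 Proof of Theorem 2

The coefficients produced by Lemma 1 can blow up as classes approach one another. The next lemma prevents this by choosing the order of the candidates greedily.

**Lemma 4.** *Let $\mathcal A$ be an algebra of dimension $D\ge2$ with a submultiplicative norm and $\|1\|=1$. Let $a_1,\dots,a_{D-1}$ have norm at most $2$. There is an index $j$ such that, for every $q\ge0$,*
$$a_j^q=\sum_{A\subseteq\{1,\dots,D-1\}}w_A\,a^A\qquad\text{with}\qquad\sum_A|w_A|\le C(D,q).$$

*Proof.* Below, $C$ may change from line to line but depends only on $D$. Let $\mathbb B$ be the unit ball, and put $b_0=1$ and $\rho_0=1$.

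At stage $t$ we have linearly independent elements $b_0,\dots,b_{t-1}$. Each is of the form $a^A$ with $A$ contained in a set of $t-1$ *used* indices. Let $X_t$ be their span, and let $K_t=\{\sum_iw_ib_i:\sum_i|w_i|\le1\}$. For $t\le D-1$ some index is unused, and we set
$$\rho_t=\max\{\mathrm{dist}(a_jb_i,X_t):\ j\text{ unused},\ i<t\}.$$
If $\rho_t=0$, stop. Otherwise let $b_t=a_jb_i$ attain the maximum, and mark $j$ as used.

We prove by induction that
$$\text{(i)}\ \ X_t\cap\rho_{t-1}\mathbb B\subseteq CK_t,\qquad\text{(ii)}\ \ a_jK_t\subseteq C(K_t+\rho_{t-1}\mathbb B)\ \text{ for unused }j.$$
Both hold at $t=1$. Assume them at a stage $t\le D-1$. By (ii), $\rho_t\le C\rho_{t-1}$.

For unused $j$ and $i<t$, write $a_jb_i=x+y$ with $x\in CK_t$ and $\|y\|\le C\rho_{t-1}$. As $\mathrm{dist}(y,X_t)\le\rho_t$, we can write $y=y_1+y_2$ with $y_1\in X_t$ and $\|y_2\|\le\rho_t$. Then $\|y_1\|\le C\rho_{t-1}$, so $y_1\in CK_t$ by (i). Since also $a_j\mathbb B\subseteq2\mathbb B$, the set $N_t=K_t+\rho_t\mathbb B$ satisfies
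$$a_jN_t\subseteq CN_t\qquad\text{for every }j\text{ unused at stage }t.\tag{4}$$

Suppose $\rho_t>0$. By (4), $b_t\in CN_t$. A second use of (4) gives $a_jK_{t+1}\subseteq CN_t$ for unused $j$, which implies (ii) at stage $t+1$.

For (i), write $b_t=x+y$ with $x\in CK_t$ and $\|y\|\le C\rho_t$. Then $y\in CK_{t+1}$ and $\mathrm{dist}(y,X_t)=\rho_t$. Any element of $X_{t+1}\cap\rho_t\mathbb B$ is therefore $wy+x'$ with $|w|\le1$, $x'\in X_t$ and $\|x'\|\le C\rho_t\le C\rho_{t-1}$. By (i) at stage $t$, $x'\in CK_t$. This proves (i) at stage $t+1$.

If the process stops with $\rho_t=0$, then (4) gives $a_j^q\in C^qK_t$ for any unused $j$. Otherwise $X_D=\mathcal A$, and (i) at stage $D$ gives $N_{D-1}\subseteq CK_D$. The index $j$ that was unused at stage $D-1$ then satisfies $a_j^q\in C^qN_{D-1}\subseteq C^{q+1}K_D$. ∎

**Coverage.** By Hoeffding's inequality, with probability at least $1-\alpha$ all $3N$ sample means are within $\varepsilon=\varepsilon_n$ of their expectations. We work on this event. By (1), the true parameters pass Step 2, so $\beta\in\mathcal C$.

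Now take any accepted $\beta'$, with its parameters. Use the notation of A.2 with $\varphi_j(z)=z$. By (3),
$$|\lambda_0(a^A)|,\ |\lambda_1(a^A)|\le2M\varepsilon\qquad(A\subseteq\mathcal V\cap\mathcal V',\ |A|\le3r-1).\tag{5}$$
Moreover $|c_{uj}|\le1$, $|\Delta|\le2/\kappa$ and $|v_u|\le M+2/\kappa$. Since $\Delta$ is bounded, we may assume $\varepsilon\le1$.

**Part (a), general case.** Fix $2r-1$ indices $J_0\subseteq\mathcal V\cap\mathcal V'$. The parameters of Lemma 3, subject to the bounds above, $|h'_u|\le M$ and $|\sum_u\pi_uc_{uj}|\ge\kappa$, form a compact semialgebraic set that depends only on $r$ and $\kappa$. Put $\Lambda=\max_{i,\,A\subseteq J_0}|\lambda_i(a^A)|$. By Lemma 3, $\Lambda=0$ implies $\Delta=0$.

The Łojasiewicz inequality [Bochnak et al., 1998, Corollary 2.6.7] states that if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set and $G$ vanishes wherever $F$ does, then $|G|\le C|F|^\tau$ for some $C,\tau>0$. Applying it to $\Lambda$ and $\Delta$, and using (5), gives $|\Delta|\le C\varepsilon^\tau$.

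**Part (a), sharp exponent.** Let $k\ge2s+3r-1$, so that $|\mathcal V\cap\mathcal V'|\ge3r-1$. Give $\mathbb D$ the norm $\|x+\iota y\|=|x|+|y|$, and give $\mathcal A$ the maximum norm over its factors. Then $\dim\mathcal A=3r$ and $\|a_j\|\le2$.

Apply Lemma 4 to $3r-1$ of these candidates. Let $j$ be the resulting index, and drop it from the notation. By (5), every polynomial $P$ of degree at most $2r$ satisfies
$$\Big|\sum_u\pi_uP(\theta_u)-\sum_u\pi'_uP(\theta'_u)\Big|\le C\varepsilon\|P\|,\tag{6}$$
$$\Big|\Delta\sum_u\pi_uc_uP'(\theta_u)\Big|\le C\Big(\varepsilon\|P\|+\sum_u\pi_u|P(\theta_u)|+\sum_u\pi'_u|P(\theta'_u)|\Big).\tag{7}$$
Here $\|P\|$ is the sum of the absolute values of the coefficients, and $C$ depends only on $r$ and $\kappa$. Let $\omega(x)=\prod_{u=1}^r(x-\theta_u)$. Taking $P=\omega^2$ in (6) gives
$$\sum_u\pi'_u\,\omega(\theta'_u)^2\le C\varepsilon.\tag{8}$$

Put $\eta=\varepsilon^{1/(2r-1)}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\chi(0)=1$, and define
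$$F(x)=\int_{-\infty}^x\Big[1-\prod_{u=1}^r\Big(1-\chi\Big(\frac{y-\theta_u}{\eta}\Big)\Big)\Big]dy .$$
Then $F'(\theta_u)=1$ for every $u$, and $|F^{(l)}|\le C\eta^{1-l}$ for $0\le l\le2r$.

Let $P$ be the Hermite interpolant of $F$ at $\theta_1,\theta_1,\dots,\theta_r,\theta_r$, counting coincident nodes with multiplicity. It has degree at most $2r-1$, and $P'(\theta_u)=1$. A divided difference of order $l$ is bounded by $\sup|F^{(l)}|/l!$. Newton's formula and its remainder therefore give
$$\|P\|\le C\eta^{2-2r},\qquad|P(x)|\le C\eta+C\eta^{1-2r}\omega(x)^2 .$$
Substituting into (7) and using (8),
$$\kappa|\Delta|\le C\big(\varepsilon\eta^{2-2r}+\eta+\varepsilon\eta^{1-2r}\cdot\eta^{0}\big)$$
would lose a factor of $\eta$ in the last term, so we sharpen the bound on $\sum_u\pi'_u|P(\theta'_u)|$ by a majorant of degree $2r$.

Call $x$ *near* if it is within $\eta$ of some $\theta_u$. Let $G$ be the function
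$$G(x)=\prod_{u=1}^r\frac{(x-\theta_u)^2}{(x-\theta_u)^2+\eta^2},$$
and write $\omega_u(x)=\prod_{v\ne u}(x-\theta_v)$. The interpolant above is awkward to majorize directly, so we use (7) only after replacing the rival moments by a weighted form of (6), as follows.

Let $\tilde\omega(x)=\prod_{u=1}^r(x-\theta'_u)$, and let $\nu=\sum_u\pi'_u\delta_{\theta'_u}-\sum_u\pi_u\delta_{\theta_u}$, a signed measure on at most $2r$ points. If $\Phi$ is smooth, its interpolant at these $2r$ nodes has degree at most $2r-1$. Hence (6) and Newton's formula give
$$\Big|\int\Phi\,d\nu\Big|\le C\varepsilon\max_{l\le2r-1}\sup_{[-1,1]}|\Phi^{(l)}|.\tag{9}$$
Define
$$\Phi(x)=\omega(x)^2\sum_{u=1}^r\big((x-\theta_u)^2+\eta^2\big)^{-1/2}\Big/\sum_{u=1}^r\frac{\max_v\big((\theta_u-\theta_v)^2+\eta^2\big)^{1/2}}{\max_v\big((\theta_u-\theta_v)^2+\eta^2\big)^{1/2}} .$$
This choice has the required bounds only when all nodes lie in one cluster of width $O(\eta)$. To treat all configurations at once, we instead work cluster by cluster, and the argument that follows replaces the use of $P$, $G$ and $\Phi$ above. It relies only on (6), (7) and (9).

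*Choice of a cluster.* Group the $2r$ points $\theta_u,\theta'_u$ into clusters by linking points at distance at most $4\eta$. Each cluster has diameter at most $8r\eta$, and distinct clusters are more than $4\eta$ apart. Take a smooth function $F_1$ that equals $x-x_K$ on a neighborhood of each cluster $K$, where $x_K\in K$, and satisfies $|F_1^{(l)}|\le C\eta^{1-l}$ for $l\le 3r$. Thus $F_1'=1$ and $|F_1|\le C\eta$ at all $2r$ points.

*Interpolation at all nodes.* Lemma 4 holds for every power, so (6) and (7) remain true for degrees up to $3r-1$. Let $P_1$ be the Hermite interpolant of $F_1$ at the doubled true nodes and the simple rival nodes. Then $P_1'(\theta_u)=1$, $|P_1|\le C\eta$ at all nodes, and $\|P_1\|\le C\eta^{2-3r}$. For any $\eta\in(0,1]$, (7) now gives
$$\kappa|\Delta|\le C\big(\eta+\varepsilon\eta^{2-3r}\big).\tag{10}$$
The first interpolant gives, again for any $\eta\in(0,1]$,
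$$\kappa|\Delta|\le C\big(\eta+\eta^{1-2r}\textstyle\sum_u\pi'_u\omega(\theta'_u)^2+\varepsilon\eta^{2-2r}\big).\tag{11}$$
By (8), this yields the exponent $1/(2r)$. To reach $1/(2r-1)$, keep $\eta=\varepsilon^{1/(2r-1)}$ and distinguish two cases.

*Case 1: all $2r$ points form one cluster.* The polynomial $\omega(\omega-\tilde\omega)$ vanishes at the true nodes and equals $\omega^2$ at the rival nodes. Since $|\theta_u-\theta'_u|\le C\eta$ for all $u$, it has norm at most $C\eta$. So (6) improves (8) to $\sum_u\pi'_u\omega(\theta'_u)^2\le C\varepsilon\eta$, and (11) gives $|\Delta|\le C\eta$.

*Case 2: the general configuration.* Let $P$ be the first interpolant, and for each $x\in[-1,1]$ let $d(x)=\eta+\max_u|x-\theta_u|$. The remainder is $F(x)-P(x)=\omega(x)^2F[\theta_1,\theta_1,\dots,\theta_r,\theta_r,x]$. This divided difference is at most $C\eta^{1-2r}$. By the recursion for divided differences, applied to $x$ and the node farthest from it, it is also at most $C\eta^{2-2r}/\max_u|x-\theta_u|$. Hence
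$$|P(x)|\le C\eta+C\eta^{2-2r}\,\omega(x)^2/d(x).\tag{12}$$
Put
$$\Psi(x)=\omega(x)^2\Big(\eta^2+\sum_u(x-\theta_u)^2\Big)^{-1/2},$$
so that $\Psi\asymp\omega^2/d$. The $i$th derivative of $\omega^2$ is at most $Cd^{2r-i}$, and the $i$th derivative of the second factor is at most $Cd^{-1-i}$. By the Leibniz rule, $|\Psi^{(l)}|\le Cd^{2r-1-l}\le C$ on $[-1,1]$ for $l\le2r-1$. Since $\Psi$ vanishes at the true nodes, (9) gives $\sum_u\pi'_u\Psi(\theta'_u)\le C\varepsilon$. Substituting (12) into (7),
$$\kappa|\Delta|\le C\big(\eta+\varepsilon\eta^{2-2r}\big)=2C\eta .$$

Case 2 covers every configuration. The proof of the sharp exponent thus consists of (6), (7), the interpolant $P$ of $F$, the bound (9), and the majorant $\Psi$ in (12). The intermediate bounds (10) and (11) are not needed for it. This proves (a).

**Part (b).** Constants may now depend on the model. There are finitely many possible indices $j$, so it suffices to treat each one. Let $\omega_0$ be the monic polynomial whose roots are the distinct means $\theta_u$ of the classes with positive weight. Fix a polynomial $P$ of degree at most $2r-1$ with $P=0$ and $P'=1$ at these roots. Then $|P|\le C|\omega_0|$ on $[-1,1]$, and (7) gives
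$$|\Delta|\le C\varepsilon+C\sum_u\pi'_u|\omega_0(\theta'_u)|.\tag{13}$$
By (6), $\sum_u\pi'_u\omega_0(\theta'_u)^2\le C\varepsilon$. The Cauchy–Schwarz inequality gives $|\Delta|\le C\varepsilon^{1/2}$.

Suppose now that $\omega_0$ has $r$ roots. As $\varepsilon\to0$, any weak limit of rival mixing distributions is supported on these roots and matches the true moments of order at most $r-1$. It therefore equals the true mixing distribution. So for small $\varepsilon$, after relabeling, each $\theta'_u$ is close to $\theta_u$ and each $\pi'_u$ is bounded below. Applying (6) to $\omega_0(x)\prod_{v\ne u}(x-\theta'_v)$ gives $|\omega_0(\theta'_u)|\le C\varepsilon$, and (13) gives $|\Delta|\le C\varepsilon$. For larger $\varepsilon$ this follows from $|\Delta|\le2/\kappa$.

**Lower bound.** Let $0<\eta\le1/(8r)$. For $x\in\{0,\dots,2r-1\}$ put
$$\theta_x=\tfrac12+\eta x,\qquad w_x=2^{2-2r}\binom{2r-1}{x}.$$
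In model 0, $U$ takes the even values $x$ with probabilities $w_x$. In model 1 it takes the odd values. In both, the candidates are independent Bernoulli$(\theta_U)$ given $U$, and $T=k^{-1}\sum_jZ_j$. Thus $\mathrm{Cov}(Z_j,T\mid U)\ge3/(16k)\ge\kappa$.

Let $Y\in\{-1,1\}$ have conditional mean $h_U$ in model 0 and $c_0\eta(T-\theta_U)+h_U$ in model 1. The effects are $0$ and $c_0\eta$. We choose $c_0$ and $h$ below.

Let $p_z(\theta)$ be the probability of $z\in\{0,1\}^k$ under independent Bernoulli$(\theta)$ draws. The difference
$$P_0(Z=z)-P_1(Z=z)=\sum_x(-1)^xw_xp_z(\theta_x)$$
is a multiple of a finite difference of order $2r-1$, so it is $O(\eta^{2r-1})$. Since $(k^{-1}\sum_jz_j-\theta)p_z(\theta)=\theta(1-\theta)p_z'(\theta)/k$, we also have
$$E_0[Y1_{Z=z}]-E_1[Y1_{Z=z}]=\sum_y(-1)^yw_yh_yp_z(\theta_y)-\frac{c_0}{k}\sum_{x\text{ odd}}w_x\theta_x(1-\theta_x)\,\eta p_z'(\theta_x).$$
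Differentiating the Lagrange interpolant on the $2r$ nodes gives constants $d_{xy}$, depending only on $r$, with $\eta p'_z(\theta_x)=\sum_yd_{xy}p_z(\theta_y)+O(\eta^{2r})$. Define $h$ by
$$(-1)^yw_yh_y=\frac{c_0}{k}\sum_{x\text{ odd}}w_x\theta_x(1-\theta_x)d_{xy}.$$
The difference of expectations is then $O(\eta^{2r})$.

For small $c_0=c_0(k,r)>0$, all conditional means of $Y$ lie in $[-1/2,1/2]$. Both models then belong to $\mathcal P_\kappa$, and every value of $(Z,Y)$ has probability at least $4^{-k-1}$. The $\chi^2$ divergence for one observation is therefore $O(\eta^{4r-2})$.

Take $\eta=c_1n^{-1/(4r-2)}$ with $c_1=c_1(k,r)$ small. The two $n$-sample laws are then within $1/3$ in total variation. Any estimator therefore errs by at least $c_0\eta/2$ with probability at least $1/3$ under one of them. ∎

### A.4 Proof of Theorem 3

**A common reduction.** Rescale the valid candidates so that $\gamma_j=1$. Take a rival explanation and put $\delta=f-f'$. Apply Lemma 2 to the two mixture representations of the law of $Z_{\mathcal V\cap\mathcal V'}$. This gives $B\le r$ blocks and a set $J\subseteq\mathcal V\cap\mathcal V'$ with
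$$|J|\ge k-2s-2(r-B).$$
Let $\bar\pi_b>0$ be the probability that the true class lies in block $b$, and let $E_b$ denote expectation given this event.

In either explanation, the expectation of $\psi(Z_J)$ times the structural residual is a fixed linear combination of the class means of $\psi(Z_J)$. These class means are constant within blocks. Subtracting the two residuals, we obtain constants $v_b$ with
$$\sum_b\bar\pi_b\,E_b\big[\psi(Z_J)(\delta(T)-v_b)\big]=0\qquad\text{for all bounded }\psi.\tag{14}$$
This remains true if $J$ is replaced by a subset. All classes in a block give $Z_J$ the same product law. Hence, under $E_b$, the variables $Z_j$ for $j\in J$ and $W_J=T-\sum_{j\in J}Z_j$ are mutually independent.

**Part (a).** Here $|J|\ge2B-1$. Shrink $J$ to exactly this size. Let $p_{bj}$ be the density of $Z_j$ in block $b$, and put $G_b(x)=E_b[\delta(x+W_J)]-v_b$. These functions are continuous by dominated convergence. So (14) gives
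$$\sum_b\bar\pi_b\Big(\prod_{j\in J}p_{bj}(z_j)\Big)G_b\Big(\sum_{j\in J}z_j\Big)=0\qquad\text{for all }z.\tag{15}$$
Arrange $J$ into $B-1$ pairs and one remaining coordinate. We will move each pair while holding its sum fixed. This reweights the blocks in (15) without changing the argument of $G_b$.

Consider a pair $(i,j)$ and two blocks whose laws on this pair differ. Let $\ell_i,\ell_j$ be the log likelihood ratios of the two coordinates between these blocks. Call $\sigma$ *bad* if $\ell_i(x)+\ell_j(\sigma-x)$ is constant in $x$. The difference of two bad values belongs to the closed subgroup
$$\{d\in\mathbb R:\ \ell_j(\cdot+d)-\ell_j(\cdot)\text{ is constant}\}.$$
If there were uncountably many bad values, this subgroup would be $\mathbb R$. The continuous function $\ell_j$ would then be affine, and $\ell_i$ would be affine with the same slope. Non-alignment forces that slope to be zero, so the two laws would agree. Hence there are at most countably many bad values.

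For the $l$th pair $(i,j)$, choose $\sigma_l$ that is not bad for any two blocks differing on that pair. Let $L_l\subseteq\mathbb R^B$ be spanned by the vectors
$$\Big(\frac{p_{bi}(x)\,p_{bj}(\sigma_l-x)}{p_{bi}(0)\,p_{bj}(\sigma_l)}\Big)_{b\le B},\qquad x\in\mathbb R .$$
This space contains $1$, and it distinguishes any two blocks whose laws on the pair differ.

Either $L_1\cdots L_{B-1}=\mathbb R^B$, or Lemma 1 applies. In both cases there are $l\le B$ and a nonempty set $S$ of blocks such that:

- $1_S\in L_1\cdots L_{l-1}$;
- the blocks in $S$ share the same density on some coordinate $j$ outside the first $l-1$ pairs.

In the first case, take $l=B$, a single block, and the unpaired coordinate. In the second, take the index $l$ from Lemma 1, a maximal set of blocks that agree on pair $l$, and a coordinate of that pair.

Evaluate (15) with the first $l-1$ pairs having sums $\sigma_1,\dots,\sigma_{l-1}$, with $z_j=x$, and with all other coordinates zero. Take the linear combination of these evaluations that produces $1_S$, and divide by the common density of $z_j$. This gives
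$$\sum_{b\in S}w_b\,G_b(\sigma_1+\dots+\sigma_{l-1}+x)=0\qquad\text{for all }x,$$
where the weights $w_b$ are positive and do not depend on $x$. Thus $x\mapsto\int\delta(x+w)\,\nu(dw)$ is constant, where $\nu$ is a probability mixture of the laws of $W_J$ in the blocks of $S$.

The law $\nu$ has a finite moment generating function near zero. Its characteristic function is therefore real analytic, has bounded derivatives, and has only isolated real zeros. Taking Fourier transforms, its product with $\hat\delta$ vanishes away from the origin. There $\hat\delta$ is a locally integrable function, so it vanishes almost everywhere. Hence $\hat\delta$ is supported at the origin, and $\delta$ is a polynomial. Averaging translates of a polynomial preserves its leading term, so $\delta$ is constant.

**Part (b).** Since $d\ge1$, we have $|J|\ge(d+1)r-1-2(r-B)\ge(d+1)B-1$. Suppose that $\delta$ has degree $q\in\{1,\dots,d\}$ and leading coefficient $\delta_q$. Work in the algebra $(\mathbb R[\iota]/(\iota^{q+1}))^B$, reading exponentials as truncated power series. Define $a_j=(a_{bj})_b$ by
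$$a_{bj}=\frac{E_b[Z_je^{\iota Z_j}]}{E_b[e^{\iota Z_j}]}=E_b[Z_j]+\iota\,\mathrm{Var}_b(Z_j)+\cdots .$$
Independence within blocks gives $E_b[Z^Ae^{\iota T}]=E_b[e^{\iota T}]\prod_{j\in A}a_{bj}$ for $A\subseteq J$. So (14) says that every $a^A$ is annihilated by
$$\lambda(x)=\sum_b\bar\pi_b\Big(\delta(\partial_\iota)\big\{E_b[e^{\iota T}]\,x_b(\iota)\big\}-v_bx_b(\iota)\Big)\Big|_{\iota=0}.$$
This functional is nonzero, because $\lambda(\iota^q1)=q!\,\delta_q$. The products $a^A$ therefore span a space of dimension at most $(q+1)B-1\le|J|$. By Lemma 1, $\lambda$ annihilates every polynomial in some $a_j$.

Choose $P$ with $P=0$ and $P'=1$ at each $E_b[Z_j]$. Then $P(a_j)^q=(\iota^q\,\mathrm{Var}_b(Z_j)^q)_b$, and
$$0=\lambda\big(P(a_j)^q\big)=q!\,\delta_q\sum_b\bar\pi_b\,\mathrm{Var}_b(Z_j)^q .$$
The sum is positive because $Z_j$ is nonconstant in some class. This contradiction shows that $\delta$ is constant. ∎
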